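\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\def\one{\mathbf{1}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}

\title{$C_p$ and estimators of loss for convex procedures\\ under independent or exchangeable errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mallows' $C_p$ is an unbiased estimator of the prediction loss under every spherically symmetric error law with finite variance. Under i.i.d.\ errors that are not Gaussian, its error for the lasso can be as large as the loss. We construct a replacement for all least squares estimators with a convex penalty, which uses one additional fit. Let the design have rank $p$, and let the errors be i.i.d.\ with a known law of variance $\sigma^2$. The new criterion estimates the loss $L$ to within $o_P(p\sigma^2+L)$ along the whole regularization path. The rate is polynomial in $p$ and uniform over designs, coefficients, penalties and all laws of bounded kurtosis. No density, symmetry or condition on the characteristic function is needed. An unknown law with a finite fourth moment can be estimated from the $n$ residuals, and the conclusion then holds, without a rate, in two cases: $\limsup p/n<1/2$ and the characteristic function vanishes on no interval, or $\limsup p/n<1$ and the law is symmetric and determined by its moments. This extends to approximately centered exchangeable errors whose standardized empirical law has bounded kurtosis and approaches such laws, and in particular to all spherical errors. Examples show that the constant $1/2$ cannot be increased, and that neither convexity nor, for an unknown law, the condition on the characteristic function can simply be dropped.
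\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear models with many variables are usually fitted by penalized least squares, and the result depends on a penalty and a tuning parameter that have to be chosen from the data. A natural rule is to estimate the loss of every candidate and to keep the candidate with the smallest estimate. The loss estimators available for this purpose rest on the Gaussian law or on rotational symmetry. This article shows that, for convex penalties, both can be dispensed with.

We work in the model
\begin{equation}\label{eq:model}
Y=\mu+\eps,\qquad \mu=X\beta,
\end{equation}
where $Y\in\R^n$ and $X$ is a fixed matrix of rank $p$. Write $V$ for the column space of $X$, $H$ for the orthogonal projection onto $V$, and $h_i=H_{ii}$ for the leverages. A procedure is a map $f:\R^n\to V$, with $f(Y)=X\hat\beta$, and its prediction loss is $L(f)=\|f(Y)-\mu\|^2$. For $p<n$, the criterion of \citet{mallows}, combined with the identity of \citet{stein}, gives the loss estimator
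\begin{equation}\label{eq:cp}
\delta_0(f)=\|Y-f(Y)\|^2+\bigl(2\,{\rm div}f(Y)-n\bigr)\hat\sigma^2,
\qquad \hat\sigma^2=\frac{\|Y-HY\|^2}{n-p}.
\end{equation}
Its accuracy under Gaussian errors is analysed by \citet{bz}.

A standard Gaussian vector is spherically symmetric and has independent coordinates, and either property can be retained while the other is abandoned \citep{ks}. \citet{bcfsw} retain the first. They prove that $\delta_0$ is unbiased under all spherical laws, for weakly differentiable functions of the least squares estimator, subject to integrability. They also name the obstacles in the other direction: Stein-type identities were available to them only in exponential families \citep{hudson}, and there is no canonical form that separates the fit from the residual.

Independent errors cause no bias when $f$ is linear, and $C_p$ is then well understood \citep{li}. For nonlinear procedures, \citet{ah} obtain unbiased risk estimators for known infinitely divisible laws. \citet{rs} give a Fourier formula for known additive noise, which divides by the characteristic function. \citet{fgrs} keep the Gaussian formula and bound its bias by Stein's method. Perturbation methods avoid the divergence in the Gaussian case \citep{breiman,ye,ramani,olt}. They have been adapted to other additive noise by matching moments \citep{gr2r} or by learning the perturbation \citep{l2r}. In another direction, \citet{bellec} allows general errors but takes the design to be Gaussian. To our knowledge, none of these works estimates the loss of the lasso consistently for an arbitrary fixed design and a general error law, even a known one.

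Our results fall into three parts.
\begin{itemize}
\item Section~\ref{sec:convex} shows that, under every non-Gaussian i.i.d.\ law, $\delta_0$ can miss the loss of the lasso by a multiple of $p$.

\item Section~\ref{sec:iid} replaces Stein's identity by an inequality that holds for \emph{every} law of finite variance, with a universal constant, when the test function is monotone (Theorem~\ref{thm:stein}). Convex procedures have exactly this monotonicity. We deduce a criterion that estimates $L$ to within a small multiple of $p\sigma^2+L$, simultaneously on $e^{o(p)}$ whole regularization paths (Theorem~\ref{thm:main}). It requires only bounded kurtosis and an approximation of the error law in Wasserstein distance. Uniform and discrete errors are included, and the design is arbitrary.

\item Section~\ref{sec:unknown} obtains that approximation from the least squares residuals. This is possible for $p/n\le\rho<1/2$ if the characteristic function vanishes on no interval, and for $p/n\le\rho<1$ if the law is symmetric and determined by its moments. Independence can be weakened to exchangeability, with these conditions placed on the limit of the empirical law of the errors (Theorem~\ref{thm:exch}). One criterion thus serves both generalizations of the Gaussian model. Theorem~\ref{thm:limits} shows what fails when assumptions are removed.
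\end{itemize}

Throughout, $C$ denotes an absolute constant that may change from line to line. A law is \emph{standardized} if it has mean $0$ and variance $1$. We write $\varphi_F$ for the characteristic function of $F$ and $d_W$ for the quadratic Wasserstein distance, and we set $c_M(x)=\max(-M,\min(x,M))$.

\section{$C_p$ for convex procedures}
\label{sec:convex}

\subsection{Basic properties of convex procedures}

\begin{definition}[Path]
Let $J:V\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The \emph{path} of $J$ is the family of procedures
\[
f_\tau(y)=\operatorname*{argmin}_{v\in V}\ \tfrac12\|y-v\|^2+\tau J(v),\qquad \tau>0 .
\]
\end{definition}

The lasso corresponds to $J(v)=\min\{\|\beta\|_1:X\beta=v\}$. Ridge regression, the group lasso, total variation and nuclear norm penalties, and least squares over a submodel or a closed convex set are other examples. To a procedure $f$ we attach the function
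\[
g(y)=Hy-f(y)\in V ,
\]
so that
\begin{equation}\label{eq:loss}
L(f)=\|g(Y)\|^2+\|H\eps\|^2-2\,\eps^tg(Y).
\end{equation}
The last term is the difficult one to estimate. We need three standard consequences of the monotonicity of the subdifferential.

\begin{lem}\label{lem:convex}
Along any path, the following hold.
\begin{enumerate}
\item[(a)] $\|g_\tau(y)-g_\tau(y')\|\le\|H(y-y')\|$.
\item[(b)] The $i$th coordinate of $g_\tau(y)$ is a nondecreasing $h_i$-Lipschitz function of $y_i$.
\item[(c)] If $\tau<\tau'$, then $\|g_{\tau'}(y)-g_\tau(y)\|^2\le\|g_{\tau'}(y)\|^2-\|g_\tau(y)\|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $g_\tau(y)/\tau\in\partial J(f_\tau(y))$. Let $d=g_\tau(y)-g_\tau(y')$. Then $d^t(f_\tau(y)-f_\tau(y'))\ge0$, that is, $d^tH(y-y')\ge\|d\|^2$. This gives (a). For $y-y'=xe_i$ with $x>0$, it gives $0\le d_i=d^tHe_i\le xh_i$, which is (b).

Now let $d=g_{\tau'}(y)-g_\tau(y)=f_\tau(y)-f_{\tau'}(y)$. Monotonicity gives $(\tau'g_\tau-\tau g_{\tau'})^td\ge0$, or $(\tau'-\tau)g_\tau^td\ge\tau\|d\|^2$. Hence $g_\tau^td\ge0$, which is (c).
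\end{proof}

\subsection{Failure of $C_p$ under independent errors}

\begin{prop}\label{prop:cp}
Let the errors be i.i.d.\ with a standardized law $F$ that is not Gaussian. Let $n=3p$ and $X=(I_p\ 0)^t$. There are $b\in\R$ and $\tau>0$ such that, for $\beta=(b,\dots,b)^t$ and the lasso $f_\tau$, the ratio $(\delta_0(f_\tau)-L(f_\tau))/p$ converges in probability to a nonzero constant.
\end{prop}

\begin{proof}
Here $g_i(y)=c_\tau(y_i)$ for $i\le p$, and $\delta_0=\|g(Y)\|^2+p\hat\sigma^2-2\hat\sigma^2{\rm div}\,g(Y)$. Put $w(x)=\E[\eps_1\one\{\eps_1>x\}]$ and $A=(-\tau-b,\tau-b)$. By \eqref{eq:loss} and the law of large numbers, the limit is
\[
2\,\E[\eps_1c_\tau(b+\eps_1)]-2F(A)=2\int_Aw(x)\,dx-2F(A).
\]
If this vanishes for all $b$ and $\tau$, then $F$ has density $w$. Taking Fourier transforms gives $\varphi_F(t)=-\varphi_F'(t)/t$, so $F$ is Gaussian.
\end{proof}

The last step is the characterization of the normal law as the fixed point of the zero bias transformation \citep{gr}.

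\begin{remark}[Effect on selection]\label{rem:select}
In the same design, take $b=1$ and errors $\pm1$ with equal probabilities. For $0<\tau<2$, $L/p$ tends to $(1+(1-\tau)^2)/2$ and $\delta_0/p$ tends to $\tau^2/2$. For $\tau>2$ both tend to $1$. So $C_p$ drives $\tau$ to zero, where the loss is twice its value at $\tau=1$.
\end{remark}

\section{Loss estimators for independent errors}
\label{sec:iid}

\subsection{A Stein-type inequality for monotone functions}

We perturb the data with variables of density
\[
q(w)=\frac{2}{\pi(1+w^2)^2}.
\]
This is the standardized Student law with three degrees of freedom. Its characteristic function is $\hat q(u)=(1+|u|)e^{-|u|}$, and its score $-q'(w)/q(w)=4w/(1+w^2)$ is bounded by $2$.

For a standardized law $F$ and $\eta,\lambda>0$, define
\begin{equation}\label{eq:k}
b_F(t)=\frac{-\ii\,\varphi_F'(t)\,\overline{\varphi_F(t)}}{|\varphi_F(t)|^2+\lambda^2},
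\qquad
k_F(w)=\frac1{2\pi q(w)}\int e^{-\ii uw}\,b_F(u/\eta)\,\hat q(u)\,du .
\end{equation}
The function $b_F$ is a ridge regularization of $-\ii\varphi_F'/\varphi_F$, a device familiar in deconvolution \citep{hm}. Since $b_F(-t)=\overline{b_F(t)}$, the function $k_F$ is real. Since $b_F(\cdot/\eta)\hat q$ and its derivative are square integrable, $k_Fq$ is integrable. Fourier inversion gives, for $W$ with density $q$,
\begin{equation}\label{eq:inv}
\E\bigl[k_F(W)e^{\ii uW}\bigr]=b_F(u/\eta)\,\hat q(u),
\qquad\text{and in particular}\quad \E\,k_F(W)=0 .
\end{equation}

\begin{thm}[Stein-type inequality]\label{thm:stein}
Let $\eps$ have any standardized law $F$, and let $W$ be independent of $\eps$ with density $q$. If $\psi:\R\to[-M,M]$ is monotone and $h$-Lipschitz, then
\[
\Bigl|\E\bigl[\eps\,\psi(\eps+\eta W)\bigr]-\E\bigl[k_F(W)\,\psi(\eps+\eta W)\bigr]\Bigr|\le\sqrt{12Mh\lambda}.
\]
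\end{thm}

\begin{proof}
Put $\varphi=\varphi_F$, $\xi=\eps-k_F(W)$, $U=\eps+\eta W$ and $T(x)=\E[\xi\one\{U>x\}]$. Monotonicity gives $\int|\psi'|\le2M$, and hence $\int\psi'^2\le2Mh$. As $\E\xi=0$, Fubini's theorem gives $\E[\xi\psi(U)]=\int\psi'T$. It therefore suffices to prove that $\int T^2\le6\lambda$.

By \eqref{eq:inv},
\[
m(t):=\E[\xi e^{\ii tU}]=-\ii\,\varphi'(t)\,\hat q(\eta t)\,\frac{\lambda^2}{|\varphi(t)|^2+\lambda^2}.
\]
We have $|\varphi'(t)|\le\min(1,|t|)$ and $|\varphi''|\le1$. So $m(t)/(\ii t)$ is bounded and integrable. Its inverse Fourier transform equals $T$, because the two functions have the same distributional derivative and vanish at infinity. By Plancherel's theorem,
\[
2\pi\int T^2\le\int\frac{|\varphi'(t)|^2}{t^2}\,\frac{\lambda^2}{|\varphi(t)|^2+\lambda^2}\,dt .
\]
On $[-1,1]$ we have $|\varphi|\ge1/2$, and the integrand is at most $\lambda$. Next, let $u$ be the real or the imaginary part of $\varphi$. On any interval $[j,j+1]$, an integration by parts gives
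\[
\int_j^{j+1}\frac{\lambda^2\,u'^2}{u^2+\lambda^2}
=\Bigl[\lambda u'\arctan\frac u\lambda\Bigr]_j^{j+1}-\int_j^{j+1}\lambda u''\arctan\frac u\lambda
\ \le\ \frac{3\pi\lambda}2 .
\]
Summing over both parts and both half-lines, we obtain
\[
2\pi\int T^2\le2\lambda+4\cdot\frac{3\pi\lambda}{2}\sum_{j\ge1}\frac1{j^2}=(2+\pi^3)\lambda\le12\pi\lambda. \qedhere
\]
\end{proof}

\begin{remark}
The argument follows the distinction between the $L^1$ and $L^2$ Tauberian theorems of \citet{wiener}. A general Lipschitz function $\psi$ would require $T$ to be small in $L^1$, and one simple zero of $\varphi$ prevents this. A bounded monotone $\psi$ requires $T$ to be small only in $L^2$. The zeros are then harmless, because $\varphi'$ vanishes almost everywhere on the zero set of $\varphi$.
\end{remark}

From now on $0<\eta\le1/2$, and we fix
\[
\lambda=\eta^{12},\qquad M=\eta^{-5}.
\]
Let $\cF_\eta$ be the set of standardized laws with fourth moment at most $1/\eta$. It is compact for $d_W$. Since $\eta\le1/2$, a factor $\eta^{-C}$ absorbs absolute constants.

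\begin{lem}\label{lem:k}
For $F,G\in\cF_\eta$,
\[
\E\,k_F(W)^4\le\eta^{-C},\qquad \E\bigl(k_F(W)-k_G(W)\bigr)^2\le\eta^{-C}d_W(F,G).
\]
\end{lem}

\begin{proof}
The function $b_F$ and its first three derivatives are bounded by $\eta^{-C}$. The function $\hat q$ and its first three weak derivatives are bounded and decay exponentially. Hence $\nu=k_Fq$ satisfies
\[
\sup_w\,(1+w^2)^3\nu(w)^2\le\eta^{-C},\qquad\int(1+w^2)^3\nu(w)^2\,dw\le\eta^{-C}.
\]
The first claim follows, since $\E\,k_F(W)^4=(\pi/2)^3\int(1+w^2)^6\nu^4$.

For $j\le3$,
\[
|x^je^{\ii tx}-y^je^{\ii ty}|\le C(1+|t|)(1+|x|+|y|)^3\min(1,|x-y|).
\]
Integrate this over an optimal coupling of $F$ and $G$, and use H\"older's inequality with exponents $4/3$ and $4$. We get $|\varphi_F^{(j)}(t)-\varphi_G^{(j)}(t)|\le\eta^{-C}(1+|t|)\,d_W(F,G)^{1/2}$. A bound of the same form follows for $b_F-b_G$ and its first two derivatives. The second claim is then Plancherel's theorem applied to $\int(1+w^2)^2(k_Fq-k_Gq)^2$.
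\end{proof}

\subsection{The loss estimator}

The estimator takes as inputs a scale $\hat\sigma>0$ and a law $G\in\cF_\eta$, both of which may depend on the data. Draw $W=(W_1,\dots,W_n)^t$ with i.i.d.\ coordinates of density $q$, independently of the data. Let $I=\{i:h_i>\eta^5\}$ be the set of rows with appreciable leverage. With $Y^+=Y+\eta\hat\sigma W$, set
\[
K_i=\begin{cases}k_G(W_i),&i\in I,\\[3pt] \dfrac{4W_i}{\eta(1+W_i^2)},&i\notin I,\end{cases}
\qquad\qquad
\Gamma_i(y)=\begin{cases}c_{\hat\sigma M}(g_i(y)),&i\in I,\\[3pt] g_i(y),&i\notin I.\end{cases}
\]

\begin{definition}
The loss estimator with tolerance $\eta$ is
\begin{equation}\label{eq:delta}
\delta_\eta(f)=\|g(Y)\|^2+p\hat\sigma^2-2\hat\sigma\,K^t\,\Gamma(Y^+).
\end{equation}
\end{definition}

If $\hat\sigma^2$ is the residual variance, \eqref{eq:delta} is \eqref{eq:cp} with ${\rm div}f(Y)$ replaced by $p-K^t\Gamma(Y^+)/\hat\sigma$. On the rows outside $I$ this is a Monte Carlo divergence in the manner of \citet{breiman} and \citet{ye}. The shape of the error law enters only on $I$. The procedure is evaluated at $Y$ and at $Y^+$, and the target is the loss of the unperturbed fit $f(Y)$.

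\subsection{Accuracy of the loss estimator}

Since we assume only four moments, we obtain concentration by comparison with Lipschitz images of Gaussian variables.

\begin{lem}\label{lem:couple}
Let $Z$ be a centered random vector in $\R^2$ with $\E\|Z\|^{5/2}\le B^{5/2}$, and let $0<\theta\le1/2$. On an enlarged probability space there are a standard normal variable $\zeta$ and a $B\theta^{-C}$-Lipschitz function $Z^\circ$ of $\zeta$ such that $\E Z^\circ=0$ and $\E\|Z-Z^\circ\|^2\le\theta^2B^2$.
\end{lem}

\begin{proof}
Take $B=1$ and $r=(4/\theta)^4$. Replace $Z$ by $0$ when $\|Z\|>r$, and then round to a grid of mesh $\theta/4$. Each step costs at most $\theta/4$ in $L^2$. The result takes $m\le\theta^{-C}$ values, all of norm at most $2r$. It can be written as a step function, with at most $m$ steps, of the uniform variable $\Phi(\zeta)$, where $\Phi$ is the normal distribution function. Extend the step function by constants, and replace it by its moving average over windows of length $w=\theta^2/(256r^2m)$. The new function is $4r/w$-Lipschitz. It differs from the old one by at most $4r$, on a set of measure at most $mw$, so this step also costs at most $\theta/4$. Finally, centering does not increase the $L^2$ distance to $Z$.
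\end{proof}

We also use the following consequence of the Gaussian concentration inequality \citep[Theorem~5.6]{blm}. If $A_1,\dots,A_m$ are $\ell$-Lipschitz functions of a standard Gaussian vector, then
\begin{equation}\label{eq:gauss}
\E\max_{j\le m}(A_j-\E A_j)^2\le C\ell^2\log(2m).
\end{equation}

For a family $\cC$ of procedures and a scale $\sigma$, define the largest relative error
\[
\cE_\eta=\sup_{f\in\cC}\frac{|\delta_\eta(f)-L(f)|}{p\sigma^2+L(f)} .
\]
In the next theorem the errors need only be close to an i.i.d.\ vector $\sigma\eps'$. For i.i.d.\ errors one takes $\eps=\sigma\eps'$.

\begin{thm}[Loss estimation for an arbitrary law]\label{thm:main}
There are absolute constants $a$ and $C$ with the following property. Let $\sigma>0$, and let $\eps'$ have i.i.d.\ coordinates with law $F\in\cF_\eta$. Suppose that $W$ is independent of $(\eps,\eps',\hat\sigma,G)$, and put
\[
\Delta=\Bigl|\frac{\hat\sigma}\sigma-1\Bigr|+d_W(G,F)+\frac{\|H(\eps-\sigma\eps')\|}{\sigma\sqrt p}.
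\]
Let $\cC$ be a union of $N$ nonrandom paths, with $\log(2N)\le\eta^ap$. Then, for every design of rank $p\le n$ and every $\beta$,
\[
\E\min(1,\cE_\eta)\le C\eta+\Prob(\Delta>\eta^a).
\]
\end{thm}

\begin{proof}
Rescaling maps paths to paths, so we take $\sigma=1$. The constant $a$ is chosen last, and the constants $C$ do not depend on it. Note that $p\ge\eta^{-a}\log2$.

Since $\sum h_i=p$, we have $|I|\le\eta^{-5}p$. Let $P$ be the orthogonal projection onto the span of $V$ and $\{e_i:i\in I\}$. Its rank is at most $2\eta^{-5}p$, and $P\Gamma=\Gamma$. Clipping is a contraction, so $\|\Gamma(y)\|\le\|g(y)\|$, and $\Gamma$ satisfies Lemma~\ref{lem:convex}(a). For $f\in\cC$, define the nonrandom number
\[
S_f=\bigl(p+\|g(\mu)\|^2\bigr)^{1/2}.
\]
Let $\Omega$ be the event that $\|H\eps'\|\le2\sqrt p$ and $\eta\|HW\|\le\sqrt p$. The variable $\|H\eps'\|^2$ has mean $p$ and variance at most $(2+1/\eta)p$, and $\E\|HW\|^2=p$. Hence $\Prob(\Omega^c)\le C\eta$. On $\Omega\cap\{\Delta\le\eta^a\}$, Lemma~\ref{lem:convex}(a) and the equality $f(Y)-\mu=H\eps-g(Y)$ give
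\begin{equation}\label{eq:S}
\|g(Y)\|+\|g(Y^+)\|\le CS_f,\qquad S_f^2\le C\bigl(p+L(f)\bigr).
\end{equation}
It is therefore enough to show that $\sup_f|\delta_\eta(f)-L(f)|/S_f^2$ has expectation at most $C\eta$ on that event. In Steps 1 to 4 we assume that $\eps=\eps'$, $\hat\sigma=1$ and $G=F$.

\medskip\noindent\emph{Step 1: decomposition.}
Put $\xi=\eps-K$, $U=\eps+\eta W$ and $Q_f=\xi^t\Gamma(\mu+U)$. By \eqref{eq:loss} and \eqref{eq:delta},
\[
\delta_\eta(f)-L(f)=\bigl(p-\|H\eps\|^2\bigr)+2\eps^t\bigl(g(Y)-g(Y^+)\bigr)+2\eps^t(g-\Gamma)(Y^+)+2Q_f .
\]
The first term has mean absolute value at most $C\sqrt{p/\eta}\le C\eta p$. The second is bounded, for all $f$, by $2\eta\|H\eps\|\,\|HW\|$, whose mean is at most $2\eta p$. For the third, use $|x-c_M(x)|\le M^{-1/2}|x|^{3/2}$, H\"older's inequality and \eqref{eq:S}. On $\Omega$, for all $f$,
\[
\frac{|\eps^t(g-\Gamma)(Y^+)|}{S_f^2}\le CM^{-1/2}\Bigl(\frac1p\sum_{i\in I}\eps_i^4\Bigr)^{1/4}.
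\]
The right-hand side has mean at most $C\eta^{5/2}\eta^{-3/2}=C\eta$. It remains to prove
\begin{equation}\label{eq:goal}
\E\sup_{f\in\cC}|Q_f|/S_f^2\le C\eta .
\end{equation}

\medskip\noindent\emph{Step 2: the mean of $Q_f$.}
Let $i\in I$, and condition on $(\eps_j,W_j)_{j\ne i}$. By Lemma~\ref{lem:convex}(b), $\Gamma_i(\mu+U)$ is a nondecreasing $h_i$-Lipschitz function of $U_i$ with values in $[-M,M]$. Theorem~\ref{thm:stein} and $h_i>\eta^5$ give
\[
|\E[\xi_i\Gamma_i(\mu+U)]|\le\sqrt{12\eta^7h_i}\le4\eta h_i .
\]

Let $i\notin I$, and condition on $(\eps_j)_{j\neq i}$. Let $u(x)$ be the mean of $g_i(\mu+U)$ over $W$ when $\eps_i=x$. Integration by parts in $W_i$ shows that the conditional mean of $\xi_i\Gamma_i(\mu+U)$ is $\E[\eps_iu(\eps_i)-u'(\eps_i)]$. Put $v=He_i$, so that $\|v\|^2=h_i$. Since $g(y)$ depends on $y$ only through $Hy$, we have $u(x)=\E\,g_i(y_0+xv+\eta W)$ for a fixed $y_0$. Thus
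\[
u'(x)=\int(\partial_vg_i)(y_0+\eta w)\prod_jq(w_j-xv_j/\eta)\,dw ,
\]
where $|\partial_vg_i|\le h_i$ by Lemma~\ref{lem:convex}(b). Differentiating the product gives
\[
|u''(x)|\le\frac{h_i}\eta\,\E\Bigl|\sum_jv_j\frac{q'(W_j)}{q(W_j)}\Bigr|\le\frac{2h_i^{3/2}}\eta .
\]
Expand $u$ and $u'$ at $0$, and use $\E|\eps_i|^3\le\eta^{-1/2}$ and $h_i\le\eta^5$. We obtain
\[
|\E[\eps_iu(\eps_i)-u'(\eps_i)]|\le\frac{2h_i^{3/2}}\eta\Bigl(\tfrac12\E|\eps_i|^3+\E|\eps_i|\Bigr)\le3\eta h_i .
\]
Summing over all rows gives $|\E Q_f|\le4\eta p$ for every $f\in\cC$.

\medskip\noindent\emph{Step 3: reduction to Gaussian variables.}
The pairs $(\xi_i,U_i)$ are independent and centered. By Lemma~\ref{lem:k}, there is $B=\eta^{-C}$ such that their $L^{5/2}$ norms are at most $B$ and the rank of $P$ is at most $B^2p$. Apply Lemma~\ref{lem:couple} independently to each pair, with $\theta=\eta/B^4$. This gives vectors $\xi^\circ$ and $U^\circ$ that are $\ell$-Lipschitz functions of a standard Gaussian vector, with $\ell=\eta^{-C}$. By independence of the coordinates, the $L^2$ norms of $\|P\xi\|$, $\|P\xi^\circ\|$ and $\|HU^\circ\|$ are at most $2B^2\sqrt p$. Those of $\|P(\xi-\xi^\circ)\|$ and $\|H(U-U^\circ)\|$ are at most $\theta B^2\sqrt p$.

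Let $Q_f^\circ=\xi^{\circ t}\Gamma(\mu+U^\circ)$. Since $\|\Gamma(\mu+U^\circ)\|\le S_f+\|HU^\circ\|$, we have
\[
|Q_f-Q_f^\circ|\le\|P(\xi-\xi^\circ)\|\bigl(S_f+\|HU^\circ\|\bigr)+\|P\xi\|\,\|H(U-U^\circ)\| .
\]
Hence $\E\sup_f|Q_f-Q_f^\circ|/S_f^2\le C\theta B^4=C\eta$. With Step 2, this gives
\begin{equation}\label{eq:mean}
|\E Q_f^\circ|\le C\eta S_f^2 ,
\end{equation}
and it suffices to prove \eqref{eq:goal} for $Q_f^\circ$.

For all $f$ with $S_f\ge\sqrt p/\theta$,
\[
\frac{|Q_f^\circ|}{S_f^2}\le\theta\,\frac{\|P\xi^\circ\|}{\sqrt p}\Bigl(1+\frac{\|HU^\circ\|}{\sqrt p}\Bigr),
\]
and the right-hand side has mean at most $C\eta$. We may therefore discard these procedures.

\medskip\noindent\emph{Step 4: uniformity along the paths.}
Write $g_\tau$ for $g_\tau(\mu+U^\circ)$. On the remaining part of a path, $\E\|g_\tau\|^2\le Cp/\theta^2$. Divide this part into at most $C\theta^{-4}$ cells, on each of which $\E\|g_\tau\|^2$ varies by at most $\theta^2p$. In total there are $N'\le CN\theta^{-4}$ cells, and
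\[
\kappa:=\sqrt{\log(2N')/p}\le\eta^{a/2-C}.
\]
For a cell $A$, let $O_A=\sup_{\tau,\tau'\in A}\|g_\tau-g_{\tau'}\|$. By Lemma~\ref{lem:convex}(c), $\|g_\tau\|$ is nondecreasing in $\tau$, and
\[
O_A^2\le\sup_{\tau\in A}\|g_\tau\|^2-\inf_{\tau\in A}\|g_\tau\|^2 .
\]
The supremum and the infimum are monotone limits along nonrandom sequences in $A$. Therefore $\E O_A^2\le\theta^2p$. Also, $O_A$ is a $2\ell$-Lipschitz function of the Gaussian vector. The oscillation of $Q^\circ_f$ over $A$ is at most $\|P\xi^\circ\|O_A$, and \eqref{eq:gauss} gives
\[
\frac1p\,\E\max_A\|P\xi^\circ\|O_A\le CB^2(\theta+\ell\kappa)\le C\eta
\]
for large $a$. The same bound controls the oscillation of $\E Q_f^\circ/p$ over each cell.

Choose one procedure in each cell, and write for it
\[
4Q_f^\circ=R_+^2-R_-^2,\qquad R_\pm=\|P\xi^\circ\pm\Gamma(\mu+U^\circ)\| .
\]
Each $R=R_\pm$ is $2\ell$-Lipschitz and has mean at most $\eta^{-C}\sqrt p$. Moreover
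\[
R^2-\E R^2=2(\E R)(R-\E R)+(R-\E R)^2-{\rm Var}\,R .
\]
By \eqref{eq:gauss}, the largest value of $|Q_f^\circ-\E Q_f^\circ|/p$ over the chosen procedures has mean at most $\eta^{-C}(\kappa+\kappa^2)\le\eta$, for large $a$. Together with the oscillation bounds, this shows that $\E\sup_f|Q_f^\circ-\E Q_f^\circ|\le C\eta p$, where the supremum is over all remaining procedures. Now \eqref{eq:goal} follows from \eqref{eq:mean}.

\medskip\noindent\emph{Step 5: the general case.}
Mark with a prime the quantities built from $(\eps',1,F)$ in place of $(\eps,\hat\sigma,G)$, with the same $W$. Work on $\Omega\cap\{\Delta\le\eta^a\}$. By Lemma~\ref{lem:convex}(a) and \eqref{eq:S}, each of $L(f)$, $\|g(Y)\|^2$ and $p\hat\sigma^2$ differs from its primed version by at most $C\Delta S_f^2$. Write $\Gamma$ and $\Gamma'$ for the two clipped vectors in \eqref{eq:delta}. Then $\|\Gamma\|\le CS_f$ and
\[
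\|\Gamma-\Gamma'\|\le2\Delta\sqrt p+\Delta M\sqrt{|I|}\le\eta^{-C}\Delta\sqrt p .
\]
Consequently, for all $f$,
\[
\frac{|\hat\sigma K^t\Gamma-K'^{\,t}\Gamma'|}{S_f^2}
\le\eta^{-C}\Delta\,\frac{\|PK'\|}{\sqrt p}+C\,\frac{\|P(K-K')\|}{\sqrt p}.
\]
Given $(\eps,\eps',\hat\sigma,G)$, the vectors $K'$ and $K-K'$ have independent centered coordinates. By Lemma~\ref{lem:k}, their variances are at most $\eta^{-C}$ and $\eta^{-C}\Delta$ respectively. The conditional mean of the right-hand side is thus at most $\eta^{-C}\Delta^{1/2}\le\eta^{a/2-C}$. This is at most $\eta$ for large $a$, which completes the proof.
\end{proof}

Theorem~\ref{thm:main} passes directly to selection. If $\hat f$ minimizes $\delta_\eta$ over $\cC$ to within $\eta p\sigma^2$, and $\cE_\eta\le1/2$, then the definition of $\cE_\eta$ gives
\begin{equation}\label{eq:oracle}
L(\hat f)\le L^*+(4\cE_\eta+2\eta)\,(p\sigma^2+L^*),\qquad L^*=\inf_{f\in\cC}L(f).
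\end{equation}
When the law is known we can take $\Delta=0$, which yields a rate.

\begin{cor}[Known law]\label{cor:known}
Let $\eps_i/\sigma$ be i.i.d.\ with a standardized law $F$ of fourth moment $m_4$. Take $\hat\sigma=\sigma$, $G=F$ and $\eta=(\log(2N)/p)^{1/a}$, and suppose that $\eta\le\min(1/2,1/m_4)$. Then, for every design, every $\beta$ and every union of $N$ paths,
\[
\E\min(1,\cE_\eta)\le C\Bigl(\frac{\log(2N)}p\Bigr)^{1/a}.
\]
\end{cor}

\section{Loss estimators for exchangeable errors with an unknown law}
\label{sec:unknown}

\subsection{Exchangeable distributions}

\begin{definition}
A random vector is \emph{exchangeable} if its law is invariant under permutations of the coordinates.
\end{definition}

Both i.i.d.\ vectors and spherical vectors are exchangeable. Consider a sequence of models \eqref{eq:model} with exchangeable errors and $p\to\infty$. Let $\bar\eps$ and $s_n^2$ be the empirical mean and variance of $\eps_1,\dots,\eps_n$, and suppose that $s_n>0$ almost surely. Let $F_n$ be the empirical law of the $(\eps_i-\bar\eps)/s_n$. For a $d_W$-compact set $\cK$ of standardized laws, we assume
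\begin{equation}\label{eq:A}
n\bar\eps^{\,2}=o_P(ps_n^2),\qquad\int x^4\,dF_n(x)=O_P(1),\qquad d_W(F_n,\cK)=o_P(1).
\end{equation}

Centered i.i.d.\ errors with a finite fourth moment satisfy \eqref{eq:A}, with $\cK$ reduced to their standardized law. The conditions are unchanged when $\eps$ is multiplied by a positive random variable. Hence every spherical vector with no atom at the origin satisfies them with $\cK=\{\mathcal N(0,1)\}$, whatever its radial law. They also allow a random permutation of fixed numbers, as in a completely randomized experiment with additive effects.

We suppose that $p\le\rho n$, and we treat two cases.
\begin{enumerate}
\item[(A)] $\rho<1/2$, and no law in $\cK$ has a characteristic function that vanishes on an interval.
\item[(B)] $\rho<1$, and every law in $\cK$ is symmetric, has all moments finite, and is determined by them.
\end{enumerate}
The condition on the law in (A) holds for laws with exponential tails, whose characteristic functions are analytic. It also holds for infinitely divisible laws and for scale mixtures of normals. The condition in (B) holds for all symmetric laws with exponential tails.

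\subsection{Estimating the law from the residual vector}

Let $\bar H=I_n-H$, let $r=\bar HY=\bar H\eps$ be the residual vector, and let $\hat\sigma^2=\|r\|^2/(n-p)$. When $p$ is proportional to $n$, the empirical law of the residuals is in general inconsistent for the error law, and a deconvolution is required \citep{ekp}. Under i.i.d.\ errors with law $G$, the characteristic function of $r_i$ is
\[
\varphi_{G,i}(t)=\prod_{j=1}^n\varphi_G(\bar H_{ij}t).
\]
We fit these functions by least squares. Let $\cG=\cF_\eta$ in case (A), and let $\cG$ be the set of symmetric laws in $\cF_\eta$ in case (B). With $\gamma$ the standard normal law, let $\hat F$ be a measurable minimizer over $\cG$ of
\begin{equation}\label{eq:D}
D(G)=\frac1n\sum_{i=1}^n\int\bigl|e^{\ii tr_i/\hat\sigma}-\varphi_{G,i}(t)\bigr|^2\,d\gamma(t).
\end{equation}
The rows of $\bar H$ have norm at most one, so a coordinatewise coupling gives
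\begin{equation}\label{eq:equi}
|\varphi_{G,i}(t)-\varphi_{G',i}(t)|\le|t|\,d_W(G,G').
\end{equation}
Since $\cG$ is compact, a minimizer exists. Apart from the choice between (A) and (B), it uses no knowledge of $\rho$ or $\cK$.

The next lemma replaces the canonical form. Recovering a law from one linear form is a classical problem \citep[see][]{klr}, and here we need uniformity in the design.

\begin{lem}\label{lem:ident}
Assume (A) or (B). Let $F_n\in\cF_\eta$ and $G_n\in\cG$ be nonrandom, with $F_n\to F\in\cK$. If
\[
d_n(G_n):=\frac1n\sum_{i=1}^n\int|\varphi_{F_n,i}-\varphi_{G_n,i}|^2\,d\gamma\longrightarrow0,
\]
then $d_W(G_n,F)\to0$.
\end{lem}

\begin{proof}
By compactness we may assume that $G_n\to G\in\cG$, and we must show that $G=F$. Fix $\rho'>\rho$, with $\rho'<1/2$ in case (A) and $\rho'<1$ in case (B). At least $(1-\rho/\rho')n$ rows have $h_i\le\rho'$. Among them we can choose $i=i_n$ so that the $i$th integral tends to zero.

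This row of $\bar H$ has diagonal entry $1-h_i$, and the squares of its other entries sum to $h_i(1-h_i)$. Order those entries by decreasing absolute value. Along a subsequence, $h_i\to h\le\rho'$ and the $j$th entry tends to a limit $m_j$, for each $j$. Near zero, $\log\varphi(t)=-t^2/2+O(|t|^3)$ uniformly over $\cF_\eta$, and the $j$th entry is at most $j^{-1/2}$ in absolute value. It follows that
\[
\varphi_{G_n,i}(t)\longrightarrow\varphi_G\bigl((1-h)t\bigr)\,e^{-vt^2/2}\prod_{j\ge1}\varphi_G(m_jt),
\qquad v=h(1-h)-\sum_jm_j^2 ,
\]
and likewise for $F_n$. The two limits are continuous and agree $\gamma$-almost everywhere. With $a_j=m_j/(1-h)$, we obtain for all $t$
\begin{equation}\label{eq:funct}
\varphi_F(t)\prod_j\varphi_F(a_jt)=\varphi_G(t)\prod_j\varphi_G(a_jt),
\qquad\sum_ja_j^2\le\alpha^2:=\frac{\rho'}{1-\rho'} .
\end{equation}

In case (A), $\alpha<1$. The function $u(t)=(\log\varphi_F(t)-\log\varphi_G(t))/t^2$ is bounded on $0<|t|\le1$. By \eqref{eq:funct}, it satisfies $u(t)=-\sum_{a_j\neq0}a_j^2u(a_jt)$. So $\sup|u|\le\alpha^2\sup|u|$, and $\varphi_F=\varphi_G$ on $[-1,1]$. Suppose that they agree on $[-T,T]$. For $|t|\le T/\alpha$, \eqref{eq:funct} becomes
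\[
\bigl(\varphi_F(t)-\varphi_G(t)\bigr)\prod_j\varphi_F(a_jt)=0 .
\]
On this interval the zero set of the product is a finite union of closed nowhere dense sets. By continuity, $\varphi_F=\varphi_G$ on $[-T/\alpha,T/\alpha]$. Iterating gives $F=G$.

In case (B), \eqref{eq:funct} says that $Z=\eps_0+\sum_ja_j\eps_j$ has the same law whether the $\eps_j$ are i.i.d.\ from $F$ or from $G$. Under $F$, all moments of $Z$ are finite, by Rosenthal's inequality. Under $G$ we have $\eps_0=\E[Z\mid\eps_0]$, so all moments of $G$ are finite as well. The $m$th cumulant of $Z$ is $1+\sum_ja_j^m$ times that of $\eps_0$. Hence $F$ and $G$ have the same even cumulants. Their odd cumulants vanish, and $F$ is determined by its moments, so $F=G$.
\end{proof}

\subsection{Accuracy of the loss estimator for an unknown law}

\begin{thm}[Loss estimation for an unknown law]\label{thm:exch}
Consider any sequence of designs and coefficients with $p\to\infty$ and $p\le\rho n$. Let the errors be exchangeable and satisfy \eqref{eq:A}, and assume (A) or (B). Let $\cC$ be a union of $N$ nonrandom paths, with $\log N=o(p)$. Compute $\delta_\eta$ with the residual variance $\hat\sigma^2$ and with $G=\hat F$, and define $\cE_\eta$ with $\sigma=s_n$. Then, for each fixed $\eta\le1/2$,
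\begin{equation}\label{eq:exch}
\limsup\E\min(1,\cE_\eta)\le C\eta+\limsup\Prob\Bigl(\int x^4\,dF_n>\frac1\eta\Bigr).
\end{equation}
Consequently, if $\eta\to0$ slowly enough, then $\cE_\eta\to0$ in probability, and any $\hat f$ that minimizes $\delta_\eta$ over $\cC$ to within $o_P(ps_n^2)$ satisfies
\[
L(\hat f)\le(1+o_P(1))\inf_{f\in\cC}L(f)+o_P(ps_n^2).
\]
\end{thm}

\begin{proof}
Condition on the unordered values of the errors. Then $\eps$ is a uniformly random permutation of fixed numbers, and we rescale so that $s_n=1$. Choose nonrandom $t_n\to0$ such that $n\bar\eps^{\,2}\le t_np$ and $d_W(F_n,\cK)\le t_n$ with probability tending to one. To prove \eqref{eq:exch}, it is enough to obtain the bound $C\eta+o(1)$ along every nonrandom sequence of values that satisfies these two inequalities and has $F_n\in\cF_\eta$. By passing to subsequences, we may assume that $F_n\to F\in\cK$. We apply Theorem~\ref{thm:main} with the law $F_n$, so we need to show that $\Delta\to0$ in probability.

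\medskip\noindent\emph{Coupling with independent errors.}
Draw $\eps'$ with i.i.d.\ coordinates from $F_n$, and let $F_n'$ be its empirical law. Realize $\eps$ by arranging the fixed numbers in the same order as the coordinates of $\eps'$, with ties broken at random. Then $\eps$ has the right law, and $z=\eps-\eps'$ is exchangeable. Let $z^0=z-\bar z\one$, where $\bar z$ is the average of $z$. We have $\|z^0\|^2\le n\,d_W(F_n,F_n')^2$. The fourth moments are bounded, so $\E\,d_W(F_n,F_n')^2\to0$. By exchangeability, $\E[z^0z^{0t}]$ is a multiple of the projection onto $\one^\perp$, and hence
\[
\E\|Hz^0\|^2\le\frac p{n-1}\,\E\|z^0\|^2=o(p).
\]
Also $n\bar z^2\le2n\bar\eps^{\,2}+O_P(1)=o_P(p)$. Therefore $\|Hz\|=o_P(\sqrt p)$ and $\|z\|=o_P(\sqrt n)$.

\medskip\noindent\emph{The scale.}
Let $r'=\bar H\eps'$. The variable $\|r'\|^2$ has mean $n-p\ge(1-\rho)n$ and variance $O(n)$. Since $\|r-r'\|\le\|z\|$, we get $\hat\sigma\to1$ in probability and $\|r/\hat\sigma-r'\|=o_P(\sqrt n)$.

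\medskip\noindent\emph{The law.}
Replacing $r/\hat\sigma$ by $r'$ in \eqref{eq:D} changes $D$ by $o_P(1)$, uniformly over $\cG$. After this replacement, $D(G)$ is the sum of a term free of $G$, of $d_n(G)$, and of
\[
Z_n(G)=\frac2n\sum_{i=1}^n{\rm Re}\int\bigl(e^{\ii tr_i'}-\varphi_{F_n,i}(t)\bigr)\,\overline{\bigl(\varphi_{F_n,i}(t)-\varphi_{G,i}(t)\bigr)}\,d\gamma(t).
\]
For fixed $G$, $Z_n(G)$ is a centered $C/\sqrt n$-Lipschitz function of $\eps'$. By Lemma~\ref{lem:couple} and \eqref{eq:gauss},
\[
\E|Z_n(G)|\le C\eta^{-1/4}\bigl(\theta+\theta^{-C}/\sqrt n\bigr)\qquad\text{for every }\theta\le1/2 .
\]
So $Z_n(G)\to0$ in probability. By \eqref{eq:equi} and compactness, the convergence is uniform over $\cG$. Hence $d_n(\hat F)\le\inf_{\cG}d_n+o_P(1)$. The limit $F$ belongs to $\cG$, and $d_n(F)\to0$ by \eqref{eq:equi}. Thus $d_n(\hat F)=o_P(1)$. By Lemma~\ref{lem:ident}, for large $n$, $d_n$ is bounded away from zero outside any given neighbourhood of $F$. It follows that $d_W(\hat F,F_n)=o_P(1)$.

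\medskip
This proves \eqref{eq:exch}. By \eqref{eq:A}, its right-hand side tends to zero with $\eta$, and a diagonal argument gives $\cE_\eta=o_P(1)$. The last statement follows as in \eqref{eq:oracle}.
\end{proof}

\begin{remark}
The theorem holds along every sequence, so it is uniform over designs, coefficients and penalties. When the best loss is at least a constant multiple of $ps_n^2$, as in Remark~\ref{rem:select}, the ratio of the selected loss to the best loss tends to one in probability.
\end{remark}

\subsection{Necessity of the assumptions}

Say that the loss of a family of procedures is \emph{estimable} for a set $\cK$ of standardized laws at ratio $\rho$ if the following holds. There is a statistic $\delta$, possibly randomized and depending on $X$, $f$ and $\cK$, such that $|\delta-L(f)|=o_P(p+L(f))$ along every sequence of designs, coefficients and members $f$ of the family, with $p\to\infty$, $p\le\rho n$ and i.i.d.\ errors from a law in $\cK$.

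\begin{thm}[Limits of loss estimation]\label{thm:limits}
Let $0<\rho<1$.
\begin{enumerate}
\item[(a)] If $\rho>1/2$, the loss of the lasso is not estimable for the set formed by the centered exponential law and its reflection.
\item[(b)] There is a set of two symmetric laws with finite fourth moments for which the loss of the lasso is not estimable at ratio $\rho$.
\item[(c)] For the uniform law alone, the loss is not estimable at ratio $\rho$ over the procedures that satisfy only the Lipschitz property of Lemma~\ref{lem:convex}(a).
\end{enumerate}
\end{thm}

\begin{proof}
In each case we give two models with random coefficients. The laws of $Y$ in the two models have total variation distance tending to zero, while $L/p$ has two different constant limits in probability. This rules out estimability. The limits of $L/p$ follow from Chebyshev's inequality, since $L$ will be a sum of $p$ independent terms with bounded variances.

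\medskip\noindent\emph{A construction for (a) and (b).}
Let $F$ and $\tilde F$ be standardized laws with finite fourth moments and characteristic functions $\varphi$ and $\tilde\varphi$. Let $x\in\R^m$ be a unit vector, with $m>1/\rho$. Suppose that
\begin{equation}\label{eq:blind}
\prod_{j\le m}\varphi(u_j)=\prod_{j\le m}\tilde\varphi(u_j)\quad\text{for all }u\perp x,
\qquad\qquad\varphi'\tilde\varphi\not\equiv\varphi\tilde\varphi' .
\end{equation}
Let $X$ be block diagonal, with $\lfloor cp\rfloor$ blocks equal to the scalar $1$ and the other $p-\lfloor cp\rfloor$ blocks equal to the column $x$. For small $c>0$ we have $p\le\rho n$. The columns are orthonormal, so the lasso is soft thresholding. Coefficients are drawn independently across blocks.

On a block $x$, let the coefficient be uniform on $[0,p^2]$ in both models. By \eqref{eq:blind}, the two error vectors can be coupled so that their projections onto $x^\perp$ coincide. Their components along $x$ then differ by at most $2$ in mean absolute value. So the two laws of the data on this block are within $2/p^2$ in total variation. The expected loss on the block tends to $1+\tau^2$ in both models.

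On a scalar block, let $e\sim F$ and $\tilde e\sim\tilde F$ be independent. The first model has coefficient $b+\tilde e$ and error $e$. The second has coefficient $b+e$ and error $\tilde e$. The observation is $b+e+\tilde e$ in both, and the expected losses differ by
\[
2\,\E\bigl[(e-\tilde e)\,c_\tau(b+e+\tilde e)\bigr]=2\int_{-\tau-b}^{\tau-b}\E\bigl[(e-\tilde e)\one\{e+\tilde e>s\}\bigr]\,ds .
\]
If this vanished for all $b$ and $\tau$, then $\E[(e-\tilde e)\exp(\ii t(e+\tilde e))]=-\ii(\varphi'\tilde\varphi-\varphi\tilde\varphi')(t)$ would vanish identically, contrary to \eqref{eq:blind}. So \eqref{eq:blind} implies that the loss of the lasso is not estimable for $\{F,\tilde F\}$.

\medskip\noindent\emph{Proof of (a).}
Take $x=(1,1)^t/\sqrt2$. The first condition in \eqref{eq:blind} holds because $\tilde\varphi(t)=\varphi(-t)$. The second holds because $\varphi'/\varphi=-t/(1-\ii t)$ and $\tilde\varphi'/\tilde\varphi=-t/(1+\ii t)$.

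\medskip\noindent\emph{Proof of (b).}
Let $q_0$ be the density proportional to $(\sin(w/6)/w)^6$. It has a finite fourth moment, and its characteristic function $\hat q_0$ vanishes outside $[-1,1]$. Take $m>1/\rho$, $x$ proportional to $(1,2,\dots,2^{m-1})^t$ and $T>2^{m+1}$. Choose $s\in(0,1)$ with $\hat q_0'(s)\ne0$. Let $F$ and $\tilde F$ have the densities
\[
q_0(w)\bigl(1+\cos(Tw)\bigr)\qquad\text{and}\qquad q_0(w)\bigl(1+\cos((T+s)w)\bigr).
\]
Their characteristic functions agree on $[-2,2]$, so they have the same variance. A common rescaling, which does not affect \eqref{eq:blind}, standardizes both.

Both characteristic functions vanish at distance more than $2$ from $\{0,\pm T\}$. Suppose that $u\perp x$ and that one of the products in \eqref{eq:blind} is nonzero. Then $|u_j-Tn_j|\le2$ with $n_j\in\{0,\pm1\}$, so $T|\sum_jn_j2^{j-1}|\le2^{m+1}$. This forces $\sum_jn_j2^{j-1}=0$, and hence all $n_j=0$. The two products therefore agree. Finally, $\varphi(T)=1/2$, $\varphi'(T)=0$ and $\tilde\varphi'(T)\ne0$, so \eqref{eq:blind} holds.

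\medskip\noindent\emph{Proof of (c).}
Let $F$ be uniform on $[-\sqrt3,\sqrt3]$, and let $\omega=\pi/\sqrt3$. Then $\varphi_F(\omega)=0$ and $\E[\eps_1\sin\omega\eps_1]=1/\omega$. Take $n=\lceil p/\rho\rceil$, $X=(I_p\ 0)^t$ and $f_i(y)=y_i+\omega^{-1}\sin\omega y_i$ for $i\le p$. Lemma~\ref{lem:convex}(a) holds for this procedure. Let $q_p(b)=p^{-2}q_0(b/p^2)$, and draw the coefficients i.i.d.\ from one of the two densities $q_p(b)(1\pm\cos\omega b)$. Then $\E e^{\ii\omega\beta_i}=\pm1/2$ and $\E e^{2\ii\omega\beta_i}=0$, so
\[
L/p\longrightarrow1+\frac1{2\omega^2}\pm\frac1{\omega^2}.
\]
Since $\E\cos\omega(y-\eps_1)=0$, the two densities of $Y_i$ differ by
\[
2\,\E\bigl[\bigl(q_p(y-\eps_1)-q_p(y)\bigr)\cos\omega(y-\eps_1)\bigr].
\]
This has $L^1$ norm at most $2p^{-2}\int|q_0'|$. The total variation distance between the two laws of $Y$ is thus $O(1/p)$.
\end{proof}

\section{Discussion}
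\label{sec:discussion}

\citet{bcfsw} showed that the loss of a regression procedure can be estimated without specifying the error law, provided that the law is spherical. For convex procedures, and with consistency in place of exact unbiasedness, the same is true well beyond spherical symmetry. If the errors are i.i.d.\ with bounded kurtosis, it is enough to approximate their law in Wasserstein distance. Under (A) or (B), the residuals provide that approximation for every design, and independence can be weakened to exchangeability with \eqref{eq:A}. The criterion keeps the form of $C_p$, with a data-driven penalty in place of the divergence. Convexity is used in three places: it makes the fit stable under perturbation, it gives the monotonicity needed in Theorem~\ref{thm:stein}, and it bounds the complexity of a path independently of the design.

The results have several limitations. The error is measured against $p\sigma^2+L$, so they do not give asymptotic efficiency in very sparse problems, where the best loss is far below $p\sigma^2$. The powers of $\eta$ were chosen for the proof and are not recommendations for practice, and we have not determined the best exponent in Corollary~\ref{cor:known}. Theorem~\ref{thm:exch} gives no rate, so it does not say how fast $\eta$ may decrease. It also leaves open the ratio $\rho=1/2$ for asymmetric errors, and the range $1/2\le\rho<1$ for symmetric heavy-tailed errors such as independent Student variables.

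\end{document}
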